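# Can Less Attractive Products Earn More? Assortment Optimization with Repeated Exposures under Burnout and Wear-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cascade multinomial logit model of Tang and Yuan (2020), a consumer with limited patience browses products stage by stage, and a product may be shown several times. We ask whether the platform can earn more when some exposures become less attractive. Under burnout, where attraction declines with repetition, it cannot, for any patience distribution, patience costs and number of stages. Moreover, an optimal assortment keeps its revenue when its weights are raised arbitrarily. We then determine what this depends on. For a general outside option, the optimal revenue is monotone in all instances with burnout if and only if the purchase probability has nonnegative Schwarzian derivative. The logit model lies on the boundary of this condition. For every outside option, the gain from lower attraction is at most $\max_{z>0}(1+1/z)(1-e^{-z})\approx1.2984$, and this is tight. Without burnout, the worst-case gain equals the number of products.

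## 1. Introduction

This paper studies how the optimal revenue of a multi-stage assortment depends on the attractiveness of its products. We work in the *cascade multinomial logit* (C-MNL) model of Tang and Yuan (2020), where the $k$-th exposure of product $i$ has a weight $\beta_{i,k}$. Suppose that some weights fall, because consumers tire of a product faster or because the platform degrades a listing. Can the optimal revenue rise?

There is reason to think so. A weak exposure collects some sales and leaves most consumers for more profitable products in later stages. If it becomes strong, the platform can remove it, but cannot show a fraction of it. Removal also makes every later exposure of that product fresher, which may hurt other products. Finally, the consumer keeps one outside option throughout, so each stage changes the population that sees the next one.

Write $\mathrm{OPT}(\beta)$ for the optimal revenue. We give three results on the ratio $\mathrm{OPT}(\beta)/\mathrm{OPT}(\beta')$ for $\beta\le\beta'$.

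1. Under burnout, **lower attraction never pays** in the C-MNL model. In fact, an assortment that is optimal for $\beta$ earns at least $\mathrm{OPT}(\beta)$ under every $\beta'\ge\beta$. Any other assortment can be pruned in polynomial time so that its original revenue becomes such a guarantee. Thus robust optimization over a box of weights whose lower corner has burnout reduces, without loss, to the nominal problem.

2. We find **exactly which outside options preserve monotonicity**. A Gumbel outside option does so if and only if its scale is at least that of the product utilities. For an arbitrary outside option, pruning loses at most the factor $\kappa^*\approx1.2984$, and no smaller factor bounds the ratio.

3. **Burnout is essential.** Repetition is often motivated by *wear-in*, in which attraction grows with familiarity (Pechmann and Stewart 1988). With wear-in, monotonicity fails even for the logit outside option, and in general no constant bounds the ratio.

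The table gives the supremum of the ratio, where $n$ is the number of products.

| | Logit outside option | Worst outside option |
|---|---|---|
| Burnout | $1$ | $\kappa^*\approx1.2984$ |
| Arbitrary weights | between $2$ and $2.62$ | $n$ |

**Related Works.** The C-MNL model extends the model with impatient customers of Gao et al. (2021). Tang and Yuan (2020) use burnout to obtain a constant-factor approximation for a fixed number of stages.

For a single logit stage, monotonicity at the optimum is the optimism lemma of Agrawal et al. (2019). It is closely related to the robust assortments of Rusmevichientong and Topaloglu (2012). Cao and Sun (2019) give a version for tiers in which choices are independent, and Chen et al. (2026) prove monotonicity with position effects. These models have neither repeated exposures nor an outside option that persists across stages.

The closest work is by Berbeglia et al. (2021), who study the gain from making products less attractive and call its absence the *monotone-utility property*. They prove this property for the logit model, and for attention probabilities in the random consideration set model. For latent class logit they give the tight factor $\min\{n,\text{number of classes}\}$. One stage of our general model is a logit mixture with a class for each value of the outside option, so that bound is $n$ in general. We obtain $\kappa^*$, for any number of stages. Single-stage models in which total demand is a general function of total weight also appear in Wang (2021). To our knowledge, none of the three results above was known.

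## 2. Cascade Multinomial Logit Model and Problem Formulation

We write $[j]=\{1,\dots,j\}$, $z^+=\max\{z,0\}$ and $b(T)=\sum_{i\in T}b_i$.

### 2.1. Cascade Multinomial Logit Model

There are $n$ products and $m$ stages. Product $i$ has revenue $r_i\ge0$ and patience cost $c_i\ge0$. The utility of its $k$-th exposure, $k\in[w]$, is Gumbel with location $\ln\beta_{i,k}$ and scale $1$, where $\beta_{i,k}>0$. A consumer has an outside option $U_0$ and a patience budget $B\ge0$, with $F(q)=\Pr(B\ge q)$. All these random variables are independent.

In each stage, she buys the best displayed product and leaves if its utility exceeds $U_0$. Otherwise she continues, provided that the total cost of the products seen so far is at most $B$.

We allow $U_0$ to be any real random variable. The *standard model* is that of Tang and Yuan, where $U_0$ is Gumbel with location $0$ and scale $1$.

#### 2.1.1. Feasible Assortment

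A feasible assortment is a sequence $\mathbf x=(S_1,\dots,S_m)$ of sets of at most $d$ products, with each product in at most $w$ sets. A *sub-assortment* of $\mathbf x$ is a sequence $(T_1,\dots,T_m)$ with $T_t\subseteq S_t$. It is also feasible.

If stage $t$ holds the $k$-th exposure of product $i$, put $b_{it}=\beta_{i,k}$. Define
$$W_t=\sum_{i\in S_t}b_{it},\qquad V_t=\sum_{\tau\le t}W_\tau,\qquad \lambda_t=F\Big(\sum_{\tau<t}\sum_{i\in S_\tau}c_i\Big).$$
The *reachability* $\lambda_t$ is nonincreasing in $t$ and cannot decrease when we pass to a sub-assortment. Our upper bounds use nothing else about patience. They therefore also cover exposure-dependent costs and patience measured in stages.

#### 2.1.2. Choice Probabilities

Let $s=e^{-U_0}$, and define
$$P(v)=\mathbb E[1-e^{-sv}],\qquad K_1(y,W)=\frac{P(y+W)-P(y)}{W}\quad(y\ge0,\ W>0).$$
The function $P$ is continuous and strictly increasing on $[0,\infty)$, and smooth on $(0,\infty)$.

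**Lemma 1 (Choice Probabilities).** *The consumer buys $i\in S_t$ in stage $t$ with probability $\lambda_tb_{it}K_1(V_{t-1},W_t)$.*

*Proof:* Given $U_0$, the best utility in stage $t$ exceeds $U_0$ with probability $1-e^{-sW_t}$, independently across stages. The best product is $i$ with probability $b_{it}/W_t$, independently of its utility. Hence the probability is $\lambda_t(b_{it}/W_t)\,\mathbb E[e^{-sV_{t-1}}(1-e^{-sW_t})]$. $\square$

In the standard model, $P(v)=v/(1+v)$ and $K_1(y,W)=1/((1+y)(1+y+W))$, which recovers the formula of Tang and Yuan.

#### 2.1.3. Expected Revenue

The expected revenue of $\mathbf x$ is
$$f(\mathbf x,\beta)=\sum_{t=1}^m\lambda_t\sum_{i\in S_t}r_ib_{it}\,K_1(V_{t-1},W_t).$$
Here and below, a term that belongs to an empty set of products, or to total weight zero, is read as zero.

### 2.2. Two Assumptions

Each result will say which of the following assumptions it uses.

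**Assumption 1 (Burnout).** $\beta_{i,k}\ge\beta_{i,k+1}$ for all $i\in[n]$ and $k\in[w-1]$.

**Assumption 2.** $2P'(v)P'''(v)\ge3P''(v)^2$ for all $v>0$.

Assumption 2 says that the Schwarzian derivative of $P$ is nonnegative. It is also the classical criterion for monotonicity on $2\times2$ matrices (Dobsch 1937), although we do not use this. The standard model satisfies it with equality.

**Lemma 2.** *Assumption 2 holds if $U_0$ is a standard Gumbel variable plus an independent random shift. If $U_0$ is Gumbel with scale $\sigma$, it holds if and only if $\sigma\ge1$.*

*Proof:* In the first case, $s$ is exponential with a random rate $\xi>0$, so $P(v)=\mathbb E[v/(v+\xi)]$. With $I_j=\mathbb E[\xi(v+\xi)^{-j}]$, we have $P'=I_2$, $P''=-2I_3$ and $P'''=6I_4$. The claim is then $I_2I_4\ge I_3^2$, which is the Cauchy–Schwarz inequality.

In the second case the location only rescales $v$, so take $\Pr(s>z)=\exp(-z^{1/\sigma})$. For $\sigma\ge1$ this function is completely monotone. By Bernstein's theorem, $s$ is again exponential with a random rate. For $\sigma<1$, use $\mathbb E s^j=\Gamma(1+j\sigma)$ and the product formula for $\Gamma$ to get
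$$\lim_{v\downarrow0}\frac{P'P'''}{(P'')^2}=\frac{\Gamma(1+\sigma)\Gamma(1+3\sigma)}{\Gamma(1+2\sigma)^2}=\prod_{j\ge1}\Big(1-\frac{\sigma^2}{(j+2\sigma)^2}\Big)^{-1}.$$
This expression increases strictly in $\sigma$ and equals $3/2$ at $\sigma=1$. So Assumption 2 fails for small $v$. $\square$

### 2.3. Problem Formulation

We consider the nominal problem and its robust version for a set $\mathcal B$ of weight tables. Both maxima are over feasible assortments.

> **P.0** $\quad\mathrm{OPT}(\beta)=\max_{\mathbf x}f(\mathbf x,\beta)$
>
> **P.1** $\quad\max_{\mathbf x}\inf_{\beta'\in\mathcal B}f(\mathbf x,\beta')$

Inequalities between weight tables are entrywise. When we compare two tables, all other data stay fixed.

## 3. Technical Lemmas

We will charge each purchase an opportunity cost that accounts for the later stages. Section 3.1 introduces a lower bound on $K_1$ with good concavity properties. Section 3.2 treats one stage, and Section 3.3 adds up the stages.

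### 3.1. Two Kernels

Let $\psi_1(z)=(1-e^{-z})/z$ and $\psi_2(z)=1/(1+z)$, and put
$$K_j(y,W)=\mathbb E[se^{-sy}\psi_j(sW)],\qquad \kappa^*=\max_{z>0}\frac{\psi_1(z)}{\psi_2(z)}\approx1.2984.$$
This agrees with the earlier definition of $K_1$. Throughout Sections 3 and 4, we use
$$(K,\psi,\kappa)=\begin{cases}(K_1,\psi_1,1)&\text{if Assumption 2 holds or }d=1,\\(K_2,\psi_2,\kappa^*)&\text{otherwise.}\end{cases}$$
Let $h_y(W)=1/K(y,W)$, extended continuously to $W=0$.

**Lemma 3.** *The following hold.*

*(a) $K\le K_1\le\kappa K$. Each kernel is strictly decreasing in both arguments, and $WK(y,W)$ is increasing in $W$.*

*(b) For $a\ge0$ and $W>0$ there is $D(a,W)\ge0$ such that, for all $y\ge0$,*
$$K(y,W)\ge K(a,W)-D(a,W)\big(P(y)-P(a)\big).$$

*(c) For $W>0$, the ratio $h_y'(W)/h_y(W)$ is nonnegative and nonincreasing in $y$.*

*Proof:* Part (a) holds because $\psi_2\le\psi_1\le\kappa^*\psi_2$, each $\psi_j$ is decreasing, and each $z\psi_j(z)$ is increasing.

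For (b) and (c) we use one observation. Let $\theta$ be bounded and nondecreasing, and let $0<\omega(s)\le s$. Then
$$y\mapsto\frac{\mathbb E[\theta(s)\omega(s)e^{-sy}]}{\mathbb E[\omega(s)e^{-sy}]}\tag{1}$$
is nonincreasing for $y>0$. Indeed, its derivative is minus the covariance of $\theta(s)$ and $s$ under the law tilted by $\omega(s)e^{-sy}$.

For (b), let $D(y,W)=-\partial_yK(y,W)/P'(y)$. This is (1) with $\omega(s)=s$ and $\theta(s)=s\psi(sW)\le1/W$. So $D$ is nonincreasing in $y$, and we define $D(0,W)$ as its limit. The claim follows from
$$K(y,W)-K(a,W)=-\int_a^yD(z,W)P'(z)\,dz.$$

For (c), let $\eta(z)=-z\psi'(z)/\psi(z)$. It equals $1-z/(e^z-1)$ or $z/(1+z)$, so it is increasing with values in $(0,1)$. Now $Wh_y'(W)/h_y(W)$ is (1) with $\omega(s)=s\psi(sW)$ and $\theta(s)=\eta(sW)$. The case $y=0$ follows by continuity. $\square$

**Lemma 4.** *For every $y\ge0$, the function $1/K_2(y,\cdot)$ is concave. Under Assumption 2, so is $1/K_1(y,\cdot)$. If Assumption 2 fails, then $1/K_1(y,\cdot)$ is not concave for some $y>0$.*

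*Proof:* We have $K_2(y,W)=\mathbb E[e^{-sy}/(s^{-1}+W)]$. Cauchy–Schwarz gives $2(\partial_WK_2)^2\le K_2\,\partial_W^2K_2$, which is the first claim.

Next let $\phi=(P')^{-1/2}$. Since
$$\phi''=-\tfrac14(P')^{-5/2}\big(2P'P'''-3(P'')^2\big),$$
Assumption 2 says that $\phi$ is concave. Fix $y>0$ and $W>0$. Let $v=y+W$ and $Q=\int_y^v\phi^{-2}$, and let $\ell$ be the tangent line to $\phi$ at $v$. Differentiating $1/K_1=W/Q$ twice gives
$$\partial_W^2\frac1{K_1}=\frac{2}{Q^3\phi(v)^3}\Big(\frac W{\phi(v)}-Q\,\ell(y)\Big).$$
If $\ell>0$ on $[y,v]$, then $\int_y^v\ell^{-2}=W/(\ell(y)\phi(v))$. In that case the second derivative has the sign of
$$\int_y^v(\ell^{-2}-\phi^{-2}).$$

If $\phi$ is concave, then $\ell\ge\phi>0$, and the integral is nonpositive. The case $y=0$ follows by taking limits. If instead $\phi''(v)>0$ for some $v$, choose $y<v$ close to $v$. Then $0<\ell<\phi$ on $[y,v)$, and the integral is positive. $\square$

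In particular, $h_y$ is concave whenever $d\ge2$.

### 3.2. One Stage

Let $S$ be a set of at most $d$ products with real *net revenues* $\pi_i$. The *margin* of $T\subseteq S$ at position $y\ge0$ and weights $b$ is
$$G(T;y,b)=\Big(\sum_{i\in T}\pi_ib_i\Big)K(y,b(T)).$$
Order $S$ by nonincreasing $\pi_i$. A *prefix* is an initial segment of this order, possibly empty.

**Lemma 5.** *If $0\le b_i\le\alpha_i$ and $\alpha_i>0$ for all $i\in S$, then some prefix $T$ satisfies $G(T;y,\alpha)\ge G(S;y,b)^+$.*

*Proof:* For $|S|\le1$, use that $WK(y,W)$ increases in $W$. Otherwise $h_y$ is concave. Let $Z\ge0$ be the largest margin of a prefix under $\alpha$.

Setting $b_i=0$ whenever $\pi_i\le0$ does not decrease $G(S;y,b)^+$, so assume this has been done. Number the products with $\pi_i>0$ in order, and let
$$A_j=\sum_{i\le j}\alpha_i,\qquad R_j=\sum_{i\le j}\pi_i\alpha_i.$$
Then $R_j\le Zh_y(A_j)$ for all $j\ge0$. By concavity, the piecewise linear interpolation $R(\cdot)$ of the points $(A_j,R_j)$ satisfies $R\le Zh_y$.

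The value $R(W)$ is the maximum of $\sum_i\pi_iz_i$ over vectors $0\le z\le\alpha$ of total weight $W$ on these products. Hence $\sum_i\pi_ib_i\le R(b(S))\le Zh_y(b(S))$. $\square$

**Lemma 6.** *Let $b>0$, and suppose that $S$ maximizes $G(\cdot\,;a,b)$ among its subsets. Then all $\pi_i$ are nonnegative, and $G(S;y,b')\ge G(S;y,b)$ for all $y\ge a$ and $b'\ge b$.*

*Proof:* Let $\Pi=\sum_i\pi_ib_i$, $W=b(S)$ and $W'=b'(S)$. Comparison with the empty set gives $\Pi\ge0$. This and Lemma 3(a) settle the case $|S|\le1$.

Otherwise, comparison with $S\setminus\{i\}$ gives
$$\frac{\Pi-\pi_ib_i}{h_a(W-b_i)}\le\frac{\Pi}{h_a(W)}.$$
By concavity and Lemma 3(c),
$$\pi_i\ge\Pi\,\frac{h_a(W)-h_a(W-b_i)}{b_i\,h_a(W)}\ge\Pi\,\frac{h_a'(W)}{h_a(W)}\ge\Pi\,\frac{h_y'(W)}{h_y(W)}\ge0.$$
Using concavity once more,
$$\sum_i\pi_ib_i'\ge\Pi\Big(1+(W'-W)\frac{h_y'(W)}{h_y(W)}\Big)\ge\Pi\,\frac{h_y(W')}{h_y(W)}.\qquad\square$$

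### 3.3. Linking the Stages

Fix $\mathbf x$ and $\beta$. Define *virtual positions* by $a_0=0$ and
$$P(a_t)=P(a_{t-1})+W_tK(a_{t-1},W_t).\tag{2}$$
Because $K\le K_1$, equation (2) has a unique solution, and it lies in $[a_{t-1},a_{t-1}+W_t]$. Thus $a_t\le V_t$. By Lemma 3(a), the *virtual revenue* satisfies
$$g(\mathbf x,\beta):=\sum_{t=1}^m\lambda_t\sum_{i\in S_t}r_ib_{it}K(a_{t-1},W_t)\ \ge\ f(\mathbf x,\beta)/\kappa.\tag{3}$$
When $K=K_1$, we have $a_t=V_t$ and $g=f$.

Define *opportunity costs* backward, by $M_m=0$ and
$$\Pi_t=\sum_{i\in S_t}(\lambda_tr_i-M_t)b_{it},\qquad M_{t-1}=M_t+\Pi_t^+D(a_{t-1},W_t).\tag{4}$$
Let $G_t$ denote the margin on $S_t$ with net revenues $\pi_i=\lambda_tr_i-M_t$. Write $b_t=(b_{it})_{i\in S_t}$.

**Definition 1.** The assortment $\mathbf x$ is *stable* for $\beta$ if, for every $t$, the set $S_t$ maximizes $G_t(\cdot\,;a_{t-1},b_t)$ among its subsets.

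The next lemma turns stage-by-stage bounds on margins into a bound on total revenue.

**Lemma 7.** *Let $y_0=0$, let $y_1,\dots,y_m\ge0$, and let $\rho_1,\dots,\rho_m$ be real numbers such that, for all $t$,*
$$E_t:=\rho_t-M_t\big(P(y_t)-P(y_{t-1})\big)\ \ge\ \Pi_t^+K(y_{t-1},W_t).\tag{5}$$
*Then $\sum_t\rho_t\ge g(\mathbf x,\beta)$. The inequality is strict if, for some $t$, both $y_{t-1}=a_{t-1}$ and $E_t>\Pi_tK(a_{t-1},W_t)$.*

*Proof:* Let $\Delta_t=P(y_t)-P(a_t)$. By (2) and (4), the $t$-th term of $g$ is
$$g_t=\Pi_tK(a_{t-1},W_t)+M_t\big(P(a_t)-P(a_{t-1})\big).$$
Therefore
$$\rho_t-g_t=E_t-\Pi_tK(a_{t-1},W_t)+M_t(\Delta_t-\Delta_{t-1}).$$
By (5), Lemma 3(b) and (4),
$$E_t-\Pi_tK(a_{t-1},W_t)\ge\Pi_t^+\big(K(y_{t-1},W_t)-K(a_{t-1},W_t)\big)\ge-(M_{t-1}-M_t)\Delta_{t-1}.$$
Hence $\rho_t-g_t\ge M_t\Delta_t-M_{t-1}\Delta_{t-1}$. The right sides sum to zero, because $M_m=0$ and $\Delta_0=0$. Under the additional condition, $\Delta_{t-1}=0$ and the inequality for that $t$ is strict. $\square$

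## 4. Robust Solution

Our algorithm deletes exposures until the assortment is stable. Its basic step takes an assortment $\mathbf x$, a reference table $\beta$ and a second table $\alpha$.

**Description of SWEEP$(\mathbf x,\beta,\alpha)$.**

1. Compute $\lambda_t$, $a_t$ and $M_t$ from $\mathbf x$ and $\beta$. Set $y_0=0$.
2. For $t=1,\dots,m$:
   - For $i\in S_t$, let $\alpha_{t}(i)=\alpha_{i,j}$, where $j-1$ is the number of sets among $T_1,\dots,T_{t-1}$ that contain $i$.
   - Let $T_t$ be the longest prefix of $S_t$ that maximizes $G_t(\cdot\,;y_{t-1},\alpha_t)$ among prefixes.
   - With $A=\alpha_t(T_t)$, define $y_t$ by $P(y_t)=P(y_{t-1})+AK(y_{t-1},A)$.
3. Return $(T_1,\dots,T_m)$.

**Description of PRUNE$(\mathbf x,\beta)$.** Replace $\mathbf x$ by SWEEP$(\mathbf x,\beta,\beta)$ until it no longer changes, and return it.

Every sweep but the last deletes an exposure, so there are at most $md+1$ sweeps. In the standard model, $y_t=y_{t-1}+A$ and $D(y,W)=(2+2y+W)/(1+y+W)^2$. There PRUNE uses $O(m^2d^2)$ arithmetic operations and evaluations of $F$.

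**Theorem 1.** *Let $\beta$ satisfy Assumption 1, and let $\mathbf x$ be feasible. Then $\hat{\mathbf x}=\mathrm{PRUNE}(\mathbf x,\beta)$ satisfies*
$$f(\hat{\mathbf x},\beta')\ge f(\mathbf x,\beta)/\kappa\qquad\text{for every }\beta'\ge\beta.$$
*Here $\kappa=1$ if Assumption 2 holds or $d=1$, and $\kappa=\kappa^*$ otherwise. If $\kappa=1$ and $\mathbf x$ is optimal for $\beta$, then $\hat{\mathbf x}=\mathbf x$.*

Note that $\hat{\mathbf x}$ does not depend on $\beta'$, and that $\beta'$ need not satisfy Assumption 1.

*Proof:* We proceed in three steps.

*Step 1: a sweep does not lose virtual revenue.* Suppose that
$$\alpha_{i,j}\ge\beta_{i,k}\qquad\text{for all }i\text{ and all }j\le k.\tag{6}$$
Under Assumption 1, this holds with $\alpha=\beta$. Let $\tilde{\mathbf x}$ be the output of SWEEP$(\mathbf x,\beta,\alpha)$. Deletions can only lower exposure numbers, so (6) gives $\alpha_t(i)\ge b_{it}$. Put
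$$\rho_t=\lambda_t\sum_{i\in T_t}r_i\alpha_t(i)\,K(y_{t-1},\alpha_t(T_t)).$$
Then $E_t=G_t(T_t;y_{t-1},\alpha_t)$, and Lemma 5 gives (5). The $y_t$ are the virtual positions of $\tilde{\mathbf x}$ under $\alpha$, and the reachabilities of $\tilde{\mathbf x}$ are at least $\lambda_t$. By Lemma 7,
$$g(\tilde{\mathbf x},\alpha)\ge\sum_t\rho_t\ge g(\mathbf x,\beta).\tag{7}$$

*Step 2: PRUNE ends at a stable assortment.* Take $\alpha=\beta$. If $\mathbf x$ is stable, the sweep keeps every stage by its tie-breaking rule. Otherwise, let $t$ be the first stage that violates Definition 1. The earlier stages are kept, so $y_{t-1}=a_{t-1}$ and $\alpha_t=b_t$.

Some subset of $S_t$ has margin greater than $\Pi_tK(a_{t-1},W_t)$. Apply Lemma 5, with the smaller weight vector set to zero outside that subset. It shows that $T_t$ also has margin greater than $\Pi_tK(a_{t-1},W_t)$. So (7) is strict by Lemma 7, and the sweep changes $\mathbf x$.

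It follows that $\hat{\mathbf x}$ is stable and $g(\hat{\mathbf x},\beta)\ge g(\mathbf x,\beta)$. If $\kappa=1$, then $g=f$. An optimal assortment cannot be strictly improved, so it is already stable.

*Step 3: a stable assortment guarantees its virtual revenue.* Let $S_t,\lambda_t,a_t,M_t,\Pi_t,W_t$ now refer to $\hat{\mathbf x}$ and $\beta$. Let primes denote the corresponding weights under $\beta'$. Take $y_t=V_t'$, so that $y_t\ge V_t\ge a_t$. Let $\rho_t$ be the true revenue of stage $t$ under $\beta'$.

By Lemma 6, the net revenues in each stage are nonnegative. Using $K_1\ge K$ and then Lemma 6 again,
$$E_t=\sum_{i\in S_t}(\lambda_tr_i-M_t)b_{it}'\,K_1(y_{t-1},W_t')\ge G_t(S_t;y_{t-1},b_t')\ge\Pi_t^+K(y_{t-1},W_t).$$
Lemma 7 gives $f(\hat{\mathbf x},\beta')\ge g(\hat{\mathbf x},\beta)$. Step 2 and (3) complete the proof. $\square$

**Corollary 1.** *(a) If $\beta\le\beta'$ and at least one of the two tables satisfies Assumption 1, then $\mathrm{OPT}(\beta)\le\kappa\,\mathrm{OPT}(\beta')$.*

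*(b) Suppose that $\mathcal B$ has a least element $\beta$, which satisfies Assumption 1. Then PRUNE turns any $\gamma$-approximate solution of **P.0** at $\beta$ into a $(\gamma/\kappa)$-approximate solution of **P.1**.*

*Proof:* If $\beta$ satisfies Assumption 1, part (a) is immediate from Theorem 1. If $\beta'$ does, then (6) holds with $\alpha=\beta'$. Let $\mathbf x$ be optimal for $\beta$. Put $\tilde{\mathbf x}=\mathrm{SWEEP}(\mathbf x,\beta,\beta')$ and $\hat{\mathbf x}=\mathrm{PRUNE}(\tilde{\mathbf x},\beta')$. The three steps above give
$$f(\hat{\mathbf x},\beta')\ge g(\hat{\mathbf x},\beta')\ge g(\tilde{\mathbf x},\beta')\ge g(\mathbf x,\beta)\ge\mathrm{OPT}(\beta)/\kappa.$$
Part (b) follows from Theorem 1, because the value of **P.1** is at most $\mathrm{OPT}(\beta)$. $\square$

In the standard model with burnout, a platform that may degrade exposures at will therefore gains nothing by doing so. Theorem 1 also supplies, for this model, the optimism lemma that upper-confidence-bound learning algorithms rely on.

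## 5. Necessity of the Two Assumptions

### 5.1. The Outside Option

**Theorem 2.** *(a) Fix the law of $U_0$. The inequality $\mathrm{OPT}(\beta)\le\mathrm{OPT}(\beta')$ holds in all instances, for all $\beta\le\beta'$ satisfying Assumption 1, if and only if Assumption 2 holds. Otherwise it already fails with $n=3$, $m=d=2$ and $w=1$.*

*(b) For $U_0\equiv0$, the ratio $\mathrm{OPT}(\beta)/\mathrm{OPT}(\beta')$ can be arbitrarily close to $\kappa^*$, with $n=d=2$ and $m=w=1$.*

*Proof:* Sufficiency in (a) is Corollary 1. The examples have zero patience costs and share one construction.

Fix $a\ge0$ and $0<u<v<z$, and let $h=1/K_1(a,\cdot)$. Product 1 has weight $u$ and revenue $h(u)/u$. Product 2 has revenue $(h(z)-h(u))/(z-u)$. Its weight is $v-u$ under $\beta$ and $z-u$ under $\beta'$.

Consider one stage preceded by total weight $a$. Under $\beta'$, the sets $\{1\}$ and $\{1,2\}$ each earn exactly $1$. The set $\{2\}$ earns $(h(z)-h(u))/h(z-u)$. This is at most $1$, because $h(W)/W$ is decreasing and so $h$ is subadditive. Under $\beta$, the set $\{1,2\}$ earns
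$$\Lambda=\frac1{h(v)}\Big(h(u)+\frac{v-u}{z-u}\big(h(z)-h(u)\big)\Big).$$

For (b), take $a=0$, so that $h(W)=W/(1-e^{-W})$. As $u\to0$ and $z\to\infty$, we get $\Lambda\to(1+v)(1-e^{-v})/v$. The maximum of this limit over $v$ is $\kappa^*$.

For (a), suppose that Assumption 2 fails. By Lemma 4, we can choose $a>0$ and $u,v,z$ with $\Lambda>1$. Add product 3, with weight $a$ and revenue $N$. It sells with probability $P(a)$ if it is displayed alone and ahead of all other products. Otherwise it sells with strictly smaller probability, by Lemma 3(a).

There are finitely many assortments, so for large $N$ every optimal one displays product 3 in this way. At most one stage then remains for products 1 and 2. Hence
$$\mathrm{OPT}(\beta')=NP(a)+1<NP(a)+\Lambda\le\mathrm{OPT}(\beta).\qquad\square$$

By Lemma 2, any reduction in the scale of the standard model's outside option destroys monotonicity.

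### 5.2. Wear-in

Without burnout, skipping an exposure can weaken the later ones. The platform may then have to display harmful early exposures in order to reach valuable late ones.

**Theorem 3.** *Let $\beta\le\beta'$ be arbitrary.*

*(a) For every law of $U_0$, we have $\mathrm{OPT}(\beta)\le n\,\mathrm{OPT}(\beta')$. For every $n$, this factor is best possible over laws of $U_0$, even if both tables are nondecreasing in the exposure number.*

*(b) In the standard model, $\mathrm{OPT}(\beta)\le\frac{3+\sqrt5}2\mathrm{OPT}(\beta')$, and the ratio can be arbitrarily close to $2$.*

*Proof:* Let $\mathbf x$ be optimal for $\beta$, and let $\lambda_t$ be its reachabilities, with $\lambda_{m+1}=0$. Both lower-bound examples have zero patience costs.

*Upper bound in (a).* Let $A_t$ be the total weight of product $i$ in the first $t$ stages of $\mathbf x$ under $\beta$. Since $K_1$ is decreasing in both arguments, the revenue from $i$ is at most
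$$r_i\sum_t\lambda_t\big(P(A_t)-P(A_{t-1})\big)=r_i\sum_t(\lambda_t-\lambda_{t+1})P(A_t).$$
The right side is nondecreasing in each $A_t$. It is therefore at most the revenue under $\beta'$ of the sub-assortment that keeps only $i$. Summing over $i$ gives the bound.

*Lower bound in (a).* We use geometrically separated consumer types, in the spirit of Berbeglia and Joret (2020) and Berbeglia et al. (2021). Let $d=n$ and $m=w=2n$, and let $L\to\infty$. Type $j\in[n]$ has $s=L^{-4j}$ and probability $p_j$ proportional to $L^j$. Set $r_j=1/p_j$.

Call exposure $k$ of product $j$ *mature* if $k\ge n+j$. Mature exposures of $j$ have weight $L^{4j+2}$ in both tables. Its other exposures have weight $1$ under $\beta$ and $L^{4j-2}$ under $\beta'$.

Under $\beta$, display every product in every stage. Through stage $n+j$, all exposures other than the first mature exposure of $j$ have total weight $O(L^{4j-2})$. So type $j$ buys product $j$ with probability tending to $1$, and the revenue tends to $n$.

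Now take any assortment under $\beta'$. Sales of product $i$ to type $j$ contribute $L^{j-i}$ times the conditional purchase probability. That probability is at most $s$ times the total weight of the exposures concerned. Hence:

- For $i>j$, the contribution is at most $1/L$.
- For $i<j$, it is at most $2nL^{2-3(j-i)}\le2n/L$.
- For $i=j$, the exposures that are not mature contribute at most $2n/L^2$.

It remains to count sales of mature exposures of $j$ to type $j$. These all occur after stage $n$. If any mature exposure is displayed, let $J$ be the largest product that has one. Product $J$ appears in more than $n$ stages, hence in one of the first $n$. A type $j<J$ passes that stage with probability at most $\exp(-L^{4J-2-4j})\le e^{-L^2}$. Type $J$ contributes at most $1$. Thus $\mathrm{OPT}(\beta')\le1+o(1)$.

*Upper bound in (b).* We adapt the threshold argument of Samuel-Cahn (1984). Give each displayed exposure $e=(i,t)$ the value $\varphi_e=\lambda_tr_i$, and let $b_e\le b'_e$ be its two weights. List the exposures by nonincreasing value, with earlier stages first in ties. An initial segment $I$ of this list contains an initial run of each product's exposures. Keeping only $I$ therefore preserves their weights.

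Let $u=1/(1+b'(I))$. Under $\beta'$, an infinitely patient consumer buys $e\in I$ with probability at least $b'_eu^2$, and these probabilities sum to $1-u$. So for any $\tau\ge0$ that is at most every value in $I$, keeping only $I$ earns at least
$$\tau(1-u)+u^2\sum_{e\in I}(\varphi_e-\tau)b'_e.\tag{8}$$
Let $X(\tau)=\sum_e(\varphi_e-\tau)^+b_e'$, summed over the whole list. Under $\beta$, the purchase probabilities of an infinitely patient consumer sum to at most $1$, and each is at most $b_e$. Hence $f(\mathbf x,\beta)\le\tau+X(\tau)$.

Put $q=(\sqrt5-1)/2$, so that $1-q=q^2$. If the whole list has $u\ge q$, apply (8) to it with $\tau=0$. Otherwise, let $e^*$ be the first exposure whose inclusion brings $u$ below $q$, and set $\tau=\varphi_{e^*}$. For the segments that end just before $e^*$ and at $e^*$, expression (8) equals $\tau(1-u)+u^2X(\tau)$. This is convex in $u$, and the two values of $u$ lie on either side of $q$. So one of the segments earns at least $q^2(\tau+X(\tau))$. In both cases $\mathrm{OPT}(\beta')\ge q^2f(\mathbf x,\beta)$, and $q^{-2}=(3+\sqrt5)/2$.

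*Lower bound in (b).* Take $n=d=2$ and $w=m\ge3$. Weights described as zero below stand for a common positive weight that tends to zero first. This is justified because the optimal revenue is continuous in the weights.

Product 1 has revenue $1/\epsilon$. In both tables, its weight is $\epsilon$ at exposure $m-1$ and zero otherwise. Product 2 has revenue $1$. With $A_k=k/(m+1-k)$, let $\beta'_{2,k}=A_k-A_{k-1}$. Let $\beta_{2,m}=\beta'_{2,m}=(m+1)/2$, and $\beta_{2,k}=0$ for $k<m$.

Under $\beta$, displaying both products in every stage earns
$$\frac2{1+\epsilon}-\frac1{1+\epsilon+(m+1)/2},$$
which tends to $2$ as $\epsilon\to0$ and $m\to\infty$.

Under $\beta'$, suppose that product 2 appears $j$ times in the first $m-2$ stages. Product 1 can sell only in the last two stages, so it earns at most $(1+A_j)^{-2}\le1-j/(m+1)$. Product 2 has at most $j+2$ exposures, so it earns at most $P(A_{j+2})=(j+2)/(m+1)$. Thus $\mathrm{OPT}(\beta')\le1+2/(m+1)$. $\square$

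## 6. Conclusion

Under burnout, a platform facing the standard C-MNL model never profits from less attractive exposures, and it can safely plan with lower bounds on the weights. Monotonicity extends to exactly those outside options whose purchase probability has nonnegative Schwarzian derivative. For the others it holds up to the sharp factor $\kappa^*$, while wear-in raises the worst case to $n$. We have not determined the exact ratio for the standard model without burnout, which lies between $2$ and $(3+\sqrt5)/2$.
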